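\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bl}{\bar\lambda}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{Err}

\title{The Krasnosel'ski\u{\i}--Mann algorithm and its dynamical system:
sharp error bounds and asymptotic equivalence in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We compare the Krasnosel'ski\u{\i}--Mann iterates with the trajectories of
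$\dot u=Tu-u$, where $T$ is a nonexpansive operator with a fixed point on a Banach space. For a constant
step size $\lambda$, the worst-case distance at time $t\geq1$ has the exact order
$\min\{1,\lambda\log(1+t)\}$. Thus the algorithm follows the trajectory up to times exponential in
$1/\lambda$, and in general no longer, whereas the estimates of Chernoff--Kobayashi type reach times of
order $1/\lambda$. For variable step sizes we find the necessary and sufficient condition under which
the two dynamics converge for the same operators. For nonincreasing step sizes it reads
$\sum_k\lambda_k/(k+1)<+\infty$, in place of the classical sufficient condition
$\sum_k\lambda_k^2<+\infty$.

\section{Introduction and preliminaries}

Estimates for the distance between a nonlinear semigroup and its time discretizations belong to the
foundations of the theory of accretive operators (see \cite{brezis,kobayashi}). Besides their role in
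existence proofs, they decide to what extent the long-time behavior of an algorithm can be read off from
a differential equation.

In \cite{bc}, Bo\c{t} and Csetnek attached to a nonexpansive operator $T$ on a Hilbert space the system
\begin{equation}\label{sys}
\dot x(t)=\lambda(t)\big(Tx(t)-x(t)\big),\qquad x(0)=x_0.
\end{equation}
They proved weak convergence to a fixed point and the rate $o(1/\sqrt t)$ for the residual, and showed
that \eqref{sys} is a time rescaling of
\begin{equation}\label{flow}
\dot u(t)=Tu(t)-u(t),\qquad u(0)=x_0.
\end{equation}
They also pointed out that discretizing \eqref{sys} gives the Krasnosel'ski\u{\i}--Mann algorithm
\begin{equation}\label{km}
x_{n+1}=x_n+\lambda_n(Tx_n-x_n),
\end{equation}
and that \eqref{sys} and \eqref{km} converge under different hypotheses on the parameters. If
$\lambda(t)=\lambda_n$ on $[n,n+1)$, then $x(n)=u(\tau_n)$, where $\tau_n=\sum_{k<n}\lambda_k$. One is
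led to ask how far $x_n$ can be from $u(\tau_n)$, and when convergence passes from one dynamics to the
other.

In Banach spaces, the closest result known to us is the inequality of Vigeral
\cite[Corollary 3.12]{vigeral},
\begin{equation}\label{vig}
\|x_n-u(t)\|\leq\|Tx_0-x_0\|\Big((t-\tau_n)^2+\sum_{k<n}\lambda_k^2\Big)^{1/2},
\end{equation}
which extends the nonlinear Chernoff estimate and is the explicit counterpart of Kobayashi's inequality.
For a constant step size $\lambda$ it bounds the error at time $t=n\lambda$ by a multiple of
$\sqrt{\lambda t}$. It also makes \eqref{flow} and \eqref{km} asymptotically equivalent when
$\sum_k\lambda_k^2<+\infty$. Square summability is the usual hypothesis in the theory of asymptotic
equivalence; see \cite{passty,mk,ap,ps,cp} for this theory, in both implicit and explicit form.

In this paper we answer both questions for the class of all Banach spaces. In Section~\ref{s2} we show
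that the squares in \eqref{vig} can be replaced by cubes, and derive an error bound which grows only
logarithmically in time. Section~\ref{s3} contains a lower bound for couplings of two random walks. In
Section~\ref{s4} we convert it into a nonexpansive operator and obtain the first main result,
Theorem~\ref{main1}: the worst-case error for a constant step size has the order
$\min\{1,\lambda\log(1+t)\}$. The second main result, Theorem~\ref{main2} in Section~\ref{s5},
characterizes the step sizes for which convergence passes from \eqref{flow} to \eqref{km}, or conversely.
For instance, $\lambda_k=(\log(k+3))^{-a}$ has this property exactly when $a>1$.

The description of \eqref{km} by a random walk comes from the work on asymptotic regularity of Baillon
and Bruck \cite{bb} and of Cominetti, Soto and Vaisman \cite{csv}. The idea of building extremal operators
from a recursively defined transport metric is due to Bravo and Cominetti \cite{brco}, who used it for
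the distances within a single sequence \eqref{km}. The problem of Section~\ref{s3} is related to the
localization of controlled martingales \cite{gpz,az}, although we use no result of these papers.

We now fix the notation. Throughout, $X$ is a real Banach space, $T:X\to X$ is nonexpansive,
$\lambda_k\in(0,1]$ for $k\in\N=\{0,1,\dots\}$, and $\tau_n\to+\infty$. We group the steps in dyadic time
windows,
$$I_0=\{k:\tau_k<2\},\qquad I_j=\{k:2^j\leq\tau_k<2^{j+1}\}\quad(j\geq1),\qquad n_j=\min I_j,$$
and set, for $n\in\N\cup\{\infty\}$,
\begin{equation}\label{gamma}
h_j=\Big(2^{-j}\sum_{k\in I_j}\lambda_k^3\Big)^{1/2},\qquad
\Gamma_n=\sum_{j\geq0}\Big(2^{-j}\sum_{k\in I_j,\ k<n}\lambda_k^3\Big)^{1/2},\qquad
\bl_n=\sup_{k<n}\lambda_k,
\end{equation}
with $\bl_0=0$. Note that $\Gamma_\infty=\sum_jh_j$. Since $2^{j-1}\leq\sum_{k\in I_j}\lambda_k\leq3\cdot2^j$,
the number $h_j$ is comparable to the quadratic time average of the step size over the $j$-th window, and
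every term of $\Gamma_n$ is at most $\sqrt3\,\bl_n$. The letters $c,C$ denote positive absolute constants
which may change from line to line, and $a\asymp b$ means $ca\leq b\leq Ca$.

We write $\Phi_t$ for the flow of \eqref{flow} and $K_{m,n}$ for the map which performs the steps
$m,\dots,n-1$ of \eqref{km}. These maps are nonexpansive, and $\|\dot u(t)\|$ and $\|Tx_n-x_n\|$ are
nonincreasing. If $\fix T\neq\emptyset$ and $d_0=\dist(x_0,\fix T)$, then (see \cite{bb,csv} and
\cite[Theorems 1.1 and 5.1, Proposition 2.6]{bcp})
\begin{equation}\label{res}
\|\dot u(t)\|\leq\frac{2d_0}{\max\{1,\sqrt{\pi t}\}},\qquad
\|Tx_n-x_n\|\leq\frac{2d_0}{\max\big\{1,\sqrt{\pi\sum_{k<n}\lambda_k(1-\lambda_k)}\big\}}.
\end{equation}

\section{Two random walks: an upper bound for the error}\label{s2}

Let $\xi$ be an exponential random variable of mean $1$. For $t\in\R$ let $P_t$ be the law of $t-\xi$.
Let $Q_{\tau_n}$ be the probability measure which gives to $\tau_k$, $0\leq k<n$, the mass
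$$w_k^n=\lambda_k\prod_{k<i<n}(1-\lambda_i)$$
and distributes the remaining mass $\prod_{i<n}(1-\lambda_i)$ according to the law of $-\xi$. For $s<0$
we put $Q_s=P_s$. By variation of constants, \eqref{flow} and \eqref{km} are equivalent to
\begin{equation}\label{rep}
u(t)=P_t\big((-\infty,0)\big)x_0+\int_{[0,t)}Tu(r)\,P_t(dr),\qquad
x_n=Q_{\tau_n}\big((-\infty,0)\big)x_0+\sum_{k<n}w_k^nTx_k.
\end{equation}
We call the Markov chains with kernels $P$ and $Q$ the \emph{continuous} and the \emph{discrete walk}.
Both run backwards in time. Started at $t\geq0$, the continuous walk visits in $[0,t)$ the points of a
Poisson process of intensity $1$. Started at $\tau_n$, the discrete walk visits the points $\tau_k$,
$k<n$, independently with probabilities $\lambda_k$.

We first show that single steps of the two walks can be kept very close.

\begin{lemma}\label{step}
For every $n\in\N$ there is a function $\zeta$ of $\xi$ such that $\tau_n-\zeta$ has law $Q_{\tau_n}$ and
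$$0\leq\zeta\leq\xi+1,\qquad\E\zeta=1,\qquad\E(\xi-\zeta)^2\leq\frac53\sum_{k<n}w_k^n\lambda_k^2.$$
\end{lemma}

\begin{proof}
Cut $[0,+\infty)$, from left to right, into intervals $\Lambda_{n-1},\dots,\Lambda_0$, where $\Lambda_k$
has length $-\log(1-\lambda_k)$, and a remainder $\Lambda_{-1}$. Intervals which follow an infinite one
are empty. Then $\PP(\xi\in\Lambda_k)=w_k^n$ for $k\geq0$. For $x\in\Lambda_k$, $k\geq0$, put
$$g(x)=1-e^{-(x-\inf\Lambda_k)},\qquad\chi(x)=\lambda_k-g(x),$$
and put $g=\chi=0$ on $\Lambda_{-1}$. Let $G(x)=\int_0^xg$ and $\zeta=\xi-G(\xi)+\chi(\xi)$. Integrating
$1-g$ we find $x-G(x)=\tau_n-\tau_{k+1}+g(x)$ on $\Lambda_k$, $k\geq0$, and
$x-G(x)=\tau_n+x-\inf\Lambda_{-1}$ on $\Lambda_{-1}$. Hence $\tau_n-\zeta$ has law $Q_{\tau_n}$, and
$0\leq\zeta\leq\xi+1$.

Given $\xi\in\Lambda_k$, $k\geq0$, both $g(\xi)$ and $\chi(\xi)$ are uniform on $[0,\lambda_k]$.
Integration by parts gives $\E G(\xi)=\E g(\xi)$, so that $\E\zeta=1$. It also gives
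$\E G(\xi)^2=2\E[G(\xi)g(\xi)]$, so that $\E G(\xi)^2\leq4\E g(\xi)^2$. As $G,\chi\geq0$,
\[
\E(\xi-\zeta)^2\leq\E G(\xi)^2+\E\chi(\xi)^2\leq5\,\E g(\xi)^2=\frac53\sum_{k<n}w_k^n\lambda_k^2.\qedhere
\]
\end{proof}

The next result does not require $T$ to have fixed points.

\begin{theorem}\label{cubic}
Let $u$ and $(x_n)_{n\in\N}$ be given by \eqref{flow} and \eqref{km}. Then for all $t\geq0$ and $n\in\N$
$$\|x_n-u(t)\|\leq\|Tx_0-x_0\|\Big((t-\tau_n)^2+\frac53\sum_{k<n}\lambda_k^3\Big)^{1/2}.$$
\end{theorem}

\begin{proof}
Let $\rho=\|Tx_0-x_0\|$ and $V(s)=\sum_{\tau_k<s}\lambda_k^3$. Put $a(r)=Tu(r)$ for $r\geq0$,
$b(\tau_k)=Tx_k$, and $a(r)=b(r)=Tx_0+r(Tx_0-x_0)$ for $r<0$. Since $\E a(-\xi)=x_0$, formula \eqref{rep}
becomes $u(t)=\E a(t-\xi)$ and $x_n=\E b(\tau_n-\zeta)$, with $\zeta$ from Lemma~\ref{step}.

Assume the assertion for all indices smaller than $n$. Then
\begin{equation}\label{ab}
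\|a(r)-b(s)\|^2\leq\rho^2\Big((r-s)^2+\frac53V(s)\Big)
\end{equation}
for all $r\in\R$ and all $s<\tau_n$ in the domain of $b$. Indeed, for $r,s\geq0$ this follows from the
nonexpansiveness of $T$, and for $r,s<0$ it is an equality. In the remaining case it follows from
$\|a(r)-Tx_0\|\leq\rho|r|$ and $\|b(s)-Tx_0\|\leq\rho|s|$, which hold because the residuals are
nonincreasing. By Jensen's inequality, \eqref{ab} and $\E(\xi-\zeta)=0$,
$$\|u(t)-x_n\|^2\leq\rho^2\Big((t-\tau_n)^2+\E(\xi-\zeta)^2+\frac53\,\E V(\tau_n-\zeta)\Big).$$
Moreover,
$V(\tau_n)-\E V(\tau_n-\zeta)=\sum_{k<n}\lambda_k^3\prod_{k<i<n}(1-\lambda_i)=\sum_{k<n}w_k^n\lambda_k^2$,
so Lemma~\ref{step} completes the induction.
\end{proof}

\begin{corollary}\label{upper}
If $\fix T\neq\emptyset$, then $\|x_n-u(\tau_n)\|\leq d_0\min\{2,3\Gamma_n\}$ for all $n\in\N$.
\end{corollary}

\begin{proof}
Neither dynamics increases the distance to a fixed point, which gives the bound $2d_0$. Next, restart the
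algorithm from $u(\tau_{n_j})$ at each index $n_j<n$, and apply Theorem~\ref{cubic} to the steps
$k\in I_j$, $k<n$. The later steps are nonexpansive, hence telescoping yields
\begin{equation}\label{tele}
\|x_n-u(\tau_n)\|\leq\sqrt{5/3}\,\sum_{j\geq0}\|\dot u(\tau_{n_j})\|
\Big(\sum_{k\in I_j,\ k<n}\lambda_k^3\Big)^{1/2}.
\end{equation}
By \eqref{res}, $\|\dot u(\tau_{n_j})\|\leq2d_02^{-j/2}$, and $2\sqrt{5/3}<3$.
\end{proof}

\begin{remark}
For a constant step size, the same restarting argument applied to \eqref{vig} would give the order
$\sqrt\lambda\log(1+t)$. The cubes are what is needed to meet the lower bound of Section~\ref{s4}.
\end{remark}

\section{A lower bound for couplings of the two walks}\label{s3}

\begin{definition}
A \emph{coupling from} $(r,\tau_n)$, where $r\geq0$, is a process $(R_i,S_i)_{i\in\N}$ adapted to a
filtration $(\F_i)_{i\in\N}$ such that $(R_0,S_0)=(r,\tau_n)$ and the conditional laws of $R_{i+1}$ and
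$S_{i+1}$ given $\F_i$ are $P_{R_i}$ and $Q_{S_i}$, respectively. Its \emph{exit times} are
$N=\min\{i:R_i<0\}$ and $N'=\min\{i:S_i<0\}$.
\end{definition}

We will show that no coupling can keep the exit times together when $\Gamma_n$ is large. One walk lives
on a grid and the other has a density, so the $j$-th window forces a gap of mean size about $2^{j/2}h_j$
between them. With time $2^j$ left, such a gap separates the exit times with probability about $h_j$.
The difficulty is to prove that these contributions add up for every coupling.

In this section $\bl=\bl_n$. We put $\sigma(t)=(1+t^+)^{3/4}$, where $t^+=\max\{t,0\}$, and
$$M_i=1+\max\{R_i^+,S_i^+\},\qquad\Delta_i=\frac{|R_i^+-S_i^+|}{\sqrt{M_i}},\qquad
U_i=\sigma(R_i)-\sigma(S_i).$$
The inequalities $\frac34(1-x)\leq1-x^{3/4}\leq1-x$ on $[0,1]$ give
\begin{equation}\label{UD}
\tfrac34\,\Delta_iM_i^{1/4}\leq|U_i|\leq\Delta_iM_i^{1/4}.
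\end{equation}
We need two preparatory results. The first one converts a gap into different exit times.

\begin{lemma}\label{sep}
Let $\theta\leq\min\{N,N'\}$ be a stopping time. Then the following statements hold:

(i) $\min\{1,\Delta_\theta\}\leq C\big(\PP(N\neq N'\mid\F_\theta)+\bl\big)$;

(ii) if $m\geq0$ and $A\geq2(m+1)$, then $\PP(|N-N'|\leq m\mid\F_\theta)\leq16/A^2$ on $\{\Delta_\theta>A\}$.
\end{lemma}

\begin{proof}
We condition on $\F_\theta$ and omit the subscript $\theta$. If $R\geq0$, then $N-\theta-1$ is a Poisson
variable of mean $R$; otherwise $N=\theta$. If $S=\tau_l$, then $N'-\theta-1$ is a sum of independent
Bernoulli variables of means $\lambda_k$, $k<l$; if $S<0$, then $N'=\theta$.

(i) If both $R$ and $S$ are negative, then $\Delta=0$. If exactly one is, then $N\neq N'$. So let $R\geq0$
and $S=\tau_l$. Put $\omega=1/\max\{\sqrt M,|R-S|\}\leq1$ and $z=e^{\mathrm i\omega}-1$. Comparing
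characteristic functions, we get $|e^{Rz}-\prod_{k<l}(1+\lambda_kz)|\leq2\PP(N\neq N'\mid\F_\theta)$.
Since all factors have modulus at most $1$,
$$\Big|e^{Sz}-\prod_{k<l}(1+\lambda_kz)\Big|\leq\frac12\sum_{k<l}\lambda_k^2|z|^2\leq\frac{\bl}2.$$
The numbers $e^{Rz}$ and $e^{Sz}$ have moduli at least $e^{-1/2}$, and their arguments differ by
$|R-S|\sin\omega$, where $|R-S|\omega=\min\{1,\Delta\}$. Thus $|e^{Rz}-e^{Sz}|\geq c\min\{1,\Delta\}$.

(ii) The variance of $N-N'$ is at most $4M$, and the modulus of its mean is at least
$A\sqrt M-1\geq m+A\sqrt M/2$. It remains to apply Chebyshev's inequality.
\end{proof}

The second result concerns a single step. It says that a truncation of $U_{i+1}$ has almost no drift
towards $0$, but necessarily has some variance. The concavity of $\sigma$ compensates for the truncation.
We put $v(\tau_l)=\sum_{k<l}(w_k^l)^3$, so that $v(\tau_l)\leq\bl^2$ for $l\leq n$.

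\begin{lemma}\label{drift}
There is an absolute constant $t_0\geq16$ with the following property. Let $s=\tau_l\geq t_0$, $l\leq n$,
and $|r-s|\leq s/4$. Let $(R',S')$ have marginals $P_r$ and $Q_s$, and put $U=\sigma(r)-\sigma(s)$. Then
there is a function $\tilde U$ of $(R',S')$ such that:

(i) $|\tilde U|\leq\min\{|\sigma(R')-\sigma(S')|,\ |U|+s^{1/4}\}$;

(ii) $\varepsilon\,\E(\tilde U-U)\geq-C\bl s^{-5/4}$ whenever $|\varepsilon|\leq1$ and $\varepsilon U\geq0$;

(iii) $\E\min\{(\tilde U-U)^2,b^2\}\geq\frac1{48}s^{-1/2}\big(v(s)-3\bl^2e^{-\sqrt s}\big)$ whenever
$b\geq\bl s^{-1/4}$.
\end{lemma}

\begin{proof}
Let $a=\min\{r,s\}-\sqrt s\geq s/2$, $f=\max\{\sigma,\sigma(a)\}$ and $\tilde U=f(R')-f(S')$.

(i) The first bound is clear. Both $f(R')$ and $f(S')$ lie between $\sigma(a)$ and $\sigma(\max\{r,s\})$,
and these numbers differ by at most $|U|+\sqrt s\,\sigma'(a)\leq|U|+s^{1/4}$.

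(ii) Let $g(t)=\E f(t-\xi)$. If $t_0$ is large enough, then for $t$ between $r$ and $s$
$$g'(t)=\int_0^{t-a}e^{-x}\sigma'(t-x)\,dx\geq
\sigma'(t)\int_0^{\sqrt s}e^{-x}\Big(1+\frac x{4(1+t)}\Big)dx\geq\sigma'(t).$$
Therefore $\varepsilon(g(r)-g(s)-U)\geq0$. Since $\E\tilde U=g(r)-\E f(S')$, it remains to compare $g(s)$
with $\E f(S')$, which depends only on the law of $S'$. For almost every $x>0$ we have
$|f'(s-x)-\sigma'(s)|\leq Cs^{-5/4}(1+x)^2$. This follows from the mean value theorem for $x<s-a$, and
from $f'(s-x)=0$ and $x^2\geq s$ for $x>s-a$. With $\zeta$ from Lemma~\ref{step} for the index $l$, we get
$$|g(s)-\E f(S')|=\Big|\E\int_\xi^\zeta\big(f'(s-x)-\sigma'(s)\big)dx\Big|
\leq Cs^{-5/4}\,\E\big[|\xi-\zeta|(2+\xi)^2\big]\leq C\bl s^{-5/4}.$$

(iii) On $(a,r)$ we have $f'\geq\kappa:=s^{-1/4}/2$. Hence, restricted to any subevent of $\{R'>a\}$, the
law of $f(R')$ has density at most $1/\kappa$. Let $p_k\leq w_k^l\leq\bl$ be the probability of
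$\{S'=\tau_k,\ R'>a\}$. On this event $\tilde U-U$ differs from $f(R')$ by a constant. As
$\kappa p_k/2\leq b$, the event contributes to the expectation at least
$$\frac1\kappa\int_{-\kappa p_k/2}^{\kappa p_k/2}x^2\,dx=\frac{\kappa^2p_k^3}{12}.$$
Finally, $\sum_k(w_k^l-p_k)\leq\PP(R'\leq a)\leq e^{-\sqrt s}$, whence
$\sum_kp_k^3\geq v(s)-3\bl^2e^{-\sqrt s}$.
\end{proof}

\begin{theorem}\label{coupling}
The following statements hold:

(i) every coupling from $(r,\tau_n)$ satisfies $\PP(N\neq N')\geq\min\{3/8,\ c\,\Gamma_n-\bl_n\}$;

(ii) if $\Gamma_\infty=+\infty$, then for every $m\geq0$ the supremum of $\PP(|N-N'|\leq m)$ over all
couplings from $(r,\tau_n)$ tends to $0$ as $\max\{r,\tau_n\}\to+\infty$.
\end{theorem}

\begin{proof}
Fix $A\geq2$, and let $C_A$ denote constants depending only on $A$. Choose $j_0$, depending only on $A$,
so large that $2^{j_0}\geq t_0$ and that, whenever $j\geq j_0$ and $\Delta_i\leq A$,
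\begin{equation}\label{j0}
S_i<2^{j+1}\ \Longrightarrow\ M_i\leq2^{j+2},\qquad\qquad S_i\geq2^j\ \Longrightarrow\ |R_i-S_i|\leq S_i/4.
\end{equation}
Define the stopping times
$$\nu_j=\min\{i:S_i<2^j\},\qquad\eta=\inf\{i:\Delta_i>A\},\qquad\theta_j=\min\{\nu_j,\eta\},\qquad
\theta=\theta_{j_0}.$$
Both walks are positive before $\theta$, so $\theta\leq\min\{N,N'\}$. We claim that
\begin{equation}\label{key}
\PP(\Delta_\theta\leq A)\,\Gamma_n\leq C_A\big(\PP(N\neq N')+\bl\big).
\end{equation}
Let $J=\{j\geq j_0:2^{j+1}\leq\tau_n\}$. Then $\Gamma_n\leq\sum_{j\in J}h_j+C_A\bl$, so we may assume that
$J\neq\emptyset$. For $j\in J$ put
$$B_j=\{\eta>\nu_{j+1}\},\qquad Y_i^j=\min\{|U_i|,3A2^{j/4}\},\qquad
m_j=2^{-j/4}\,\E[Y^j_{\theta_j};B_j],$$
and write $\E_j$, $\PP_j$ for conditional expectation and probability given $\F_{\nu_{j+1}}$.

\smallskip
\emph{Step 1: $Y^j$ is almost a submartingale.} On $B_j$ we have $M_i\leq2^{j+2}$ for all $i\geq\nu_{j+1}$.
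If in addition $i<\eta$, then \eqref{UD} gives $|U_i|+M_i^{1/4}\leq3A2^{j/4}$, in particular $Y_i^j=|U_i|$.
By \eqref{j0}, Lemma~\ref{drift} applies to each step $i$ with $\nu_{j+1}\leq i<\theta_j$, and it provides
a variable $\tilde U$ with $|\tilde U|\leq Y^j_{i+1}$. Part (ii) of that lemma, with
$\varepsilon=\operatorname{sgn}U_i$, shows that $\E[Y^j_{i+1}\mid\F_i]\geq Y_i^j-C\bl2^{-5j/4}$. The
conditional expected number of these steps is at most $1+\sum_{k\in I_j}\lambda_k\leq C2^j$. Hence, on $B_j$,
\begin{equation}\label{subm}
\E_jY^j_{\theta_j}\geq\E_jY^j_\rho-C\bl2^{-j/4}\qquad
\text{for every stopping time }\rho\in[\nu_{j+1},\theta_j].
\end{equation}

\emph{Step 2: an upper bound for $\sum_jm_j$.} Write $m_j=a_j+e_j$, where $a_j$ is the contribution of the
event $\{\eta>\nu_j\}$ and $e_j$ that of $\{\nu_{j+1}<\eta\leq\nu_j\}$. For $j>j_0$, inequality
\eqref{subm} with index $j-1$ and $\rho=\nu_j$ gives
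$m_{j-1}\geq2^{1/4}a_j-C\bl2^{-j/2}$. Summing over $j$, we obtain
$$(1-2^{-1/4})\sum_{j\in J}m_j\leq a_{j_0}+\sum_{j\in J}e_j+C\bl.$$
The events which define the terms on the right are disjoint. On the one with index $j$ we have
$\theta_j=\theta$ and, by \eqref{UD}, $2^{-j/4}Y^j_\theta\leq3A\min\{1,\Delta_\theta\}$. Thus
Lemma~\ref{sep}(i) yields
\begin{equation}\label{sumup}
\sum_{j\in J}m_j\leq C_A\big(\PP(N\neq N')+\bl\big).
\end{equation}

\emph{Step 3: a lower bound for $m_j$.} Fix $j\in J$, and let $V$ be the sum of $\lambda_k^3$ over those
$k\in I_j$ for which $\tau_k<S_{\nu_{j+1}}$. We show that, on $B_j$,
\begin{equation}\label{anti}
\E_jY^j_{\theta_j}\geq2^{-j/4}\big(c\sqrt V-C\bl\big).
\end{equation}
We may assume that $V>12\bl^2$. Then $S_{\nu_{j+1}}=\tau_l$ for some $l\in I_j$. Put $b=2^{-j/4}\sqrt V$.
Since $V\leq2^j$, we have $\bl2^{-j/4}\leq b\leq2^{j/4}$. Let $\rho$ be the first $i\geq\nu_{j+1}$ with
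$Y_i^j\geq b$ or $i=\nu_j$. If $\eta<\nu_j$, then $Y^j_\eta\geq\frac34A2^{j/4}\geq b$ by \eqref{UD}.
Therefore $\rho\leq\theta_j$, and by \eqref{subm} it suffices to estimate $\E_jY^j_\rho$. If
$q:=\PP_j(\rho<\nu_j)\geq1/2$, then $\E_jY_\rho^j\geq b/2$ and we are done. Suppose that $q<1/2$.

Let $H$ be the even convex $C^1$ function with $H(0)=0$ and $H''=\frac1{2b}\mathbf 1_{[-2b,2b]}$. Then
$|H'|\leq1$, $0\leq H(x)\leq|x|$, and
$$H(x+\delta)\geq H(x)+H'(x)\delta+\frac1{4b}\min\{\delta^2,b^2\}\qquad\text{for }|x|\leq b,\ \delta\in\R.$$
For $\nu_{j+1}\leq i<\rho$ we take $x=U_i$ and $\delta=\tilde U-U_i$. Since $H(Y^j_{i+1})\geq H(\tilde U)$,
Lemma~\ref{drift}, with $\varepsilon=H'(U_i)$, gives
$$\E[H(Y^j_{i+1})\mid\F_i]\geq H(Y_i^j)+\frac{c\,2^{-j/2}}b\,v(S_i)-C\bl2^{-5j/4}.$$
By optional stopping,
\begin{equation}\label{hub}
\E_jY^j_\rho\geq\frac{c\,2^{-j/2}}b\,\E_j\sum_{\nu_{j+1}\leq i<\rho}v(S_i)-C\bl2^{-j/4}.
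\end{equation}
For $k\in I_j$, the expected sum of $v$ along the discrete walk from $\tau_k$, until it leaves the window,
is $W_k=v(\tau_k)+\sum_{i\in I_j,\,i<k}\lambda_iv(\tau_i)$. Clearly $W_k\leq W_l+\bl^2$ for $k\leq l$. With
$\alpha_{k,i}=\prod_{k<p<i}(1-\lambda_p)^3$ we have $\alpha_{k,i}-\alpha_{k,i+1}\leq3\lambda_i\alpha_{k,i}$,
hence
$$W_l\geq\sum_{k\in I_j,\ k<l}\lambda_k^3\Big(\alpha_{k,l}+\sum_{k<i<l}\lambda_i\alpha_{k,i}\Big)\geq\frac V3.$$
By the strong Markov property at $\rho$, the expected sum in \eqref{hub} is at least
$W_l-q(W_l+\bl^2)\geq V/8$. This proves \eqref{anti}.

Since $S_0\geq2^{j+1}$, we have $\lambda_k\PP(S_{\nu_{j+1}}\leq\tau_k)=\PP(S_{\nu_{j+1}}=\tau_k)$ for
$k\in I_j$. Consequently
$$\E\big(2^jh_j^2-V\big)=\sum_{k\in I_j}\lambda_k^2\,\PP(S_{\nu_{j+1}}=\tau_k)\leq\bl^2,$$
and so $\E(2^{j/2}h_j-\sqrt V)\leq\bl$, the integrand being nonnegative. As
$B_j\supseteq\{\eta>\nu_{j_0}\}=\{\Delta_\theta\leq A\}$, integrating \eqref{anti} over $B_j$ gives
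$$m_j\geq c\,h_j\,\PP(\Delta_\theta\leq A)-C\bl2^{-j/2}.$$
Together with \eqref{sumup}, this proves \eqref{key}.

\smallskip
\emph{Step 4: conclusion.} For (i) take $A=8$. If $\PP(\Delta_\theta\leq A)\geq1/2$, we use \eqref{key}.
Otherwise Lemma~\ref{sep}(ii) with $m=0$ gives $\PP(N\neq N')\geq3/8$.

For (ii) take any $A\geq2(m+1)$. By Lemma~\ref{sep}(ii),
$$\PP(|N-N'|\leq m)\leq16/A^2+\PP(\Delta_\theta\leq A).$$
By \eqref{key} the last term is at most $C_A/\Gamma_n$, which tends to $0$ as $n\to+\infty$. If $n$ stays
bounded and $r$ is large, then $\Delta_0>A$ and the last term vanishes. It remains to let $A\to+\infty$.
\end{proof}

\section{An extremal operator: the exact order of the error}\label{s4}

We treat the two dynamics symmetrically. A \emph{scheme} is one of the pairs $([0,+\infty),P)$ and
$(\{\tau_n:n\in\N\},Q)$. Its \emph{orbits} are the trajectories of \eqref{flow}, respectively the maps
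$\tau_n\mapsto x_n$ given by \eqref{km}. Let $(\TT,\Pi)$ be either scheme and $(\TT',\Pi')$ the other one.
When convenient, we identify all negative times with one isolated point $*$. Each $\Pi_t$ is then a
compactly supported measure on $\TT\cup\{*\}$.

For a continuous pseudometric $d$, let $\mathcal W_d(\mu,\mu')$ be the minimum of $\int d\,\mathrm d\gamma$
over the probability measures $\gamma$ with marginals $\mu,\mu'$. By the Kantorovich--Rubinstein theorem
(see \cite[Chapter 5]{villani}), for compactly supported $\mu,\mu'$ it equals the supremum of
$\int\varphi\,\mathrm d(\mu-\mu')$ over the functions $\varphi$ which are $1$-Lipschitz for $d$. For the
discrete scheme, the pseudometric in the next lemma is the one of \cite{brco}.

\begin{lemma}\label{metric}
There is a pseudometric $d\leq1$ on $\TT\cup\{*\}$ such that for all $s,t\in\TT$
$$d(*,t)=1,\qquad d(s,t)=\mathcal W_d(\Pi_s,\Pi_t)\leq|s-t|,\qquad\lim_{r\to+\infty}d(s,r)=1.$$
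\end{lemma}

\begin{proof}
Put $d^{(k)}(*,t)=1$ for all $k$, $d^{(0)}(s,t)=0$ and $d^{(k+1)}(s,t)=\mathcal W_{d^{(k)}}(\Pi_s,\Pi_t)$.
For $s<t$ we have $\Pi_t\geq(1-(t-s))\Pi_s$. By induction, $(d^{(k)})_k$ is thus a nondecreasing sequence
of pseudometrics with $d^{(k)}(s,t)\leq\min\{1,|s-t|\}$. It converges uniformly on bounded sets, so its
limit $d$ satisfies $d(s,t)=\mathcal W_d(\Pi_s,\Pi_t)$.

Let $g_k(t)$ be the probability that the walk started at $t$ reaches $*$ in at most $k$ steps. We have
$g_k(*)=1$, $g_0=0$ on $\TT$, and $g_{k+1}(t)=\int g_k\,\mathrm d\Pi_t$. By induction, every $g_k$ is
$1$-Lipschitz for $d$. The exit time from $r$ has mean $r+1$ and variance at most $r$, so $g_k(r)\to0$ as
$r\to+\infty$. Hence $\liminf_rd(s,r)\geq g_k(s)$, and $g_k(s)\to1$ as $k\to+\infty$.
\end{proof}

We now construct an operator which records the distances from its argument to one distinguished orbit.
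As usual, $C_0(\TT)$ is the space of continuous functions on $\TT$ which vanish at infinity.

\begin{lemma}\label{operator}
There are a separable Banach space $X$, a nonexpansive operator $T:X\to X$ with $T0=0$, and an orbit $y$
of $(\TT,\Pi)$, all depending only on this scheme, such that, with $p_x(t)=(1-\|x-y(t)\|)^+$, the following
statements hold:

(i) $\|y(t)\|=1$ for all $t\in\TT$, and $y(t)$ does not converge weakly as $t\to+\infty$;

(ii) $p_x\in C_0(\TT)$ and $\|Tx\|=\|p_x\|_\infty$ for every $x\in X$;

(iii) let $z$ be an orbit of $(\TT',\Pi')$, let $\beta=\|z(0)-y(0)\|$, and put
$$p(s,t)=p_{z(s)}(t),\qquad p(s,*)=0,\qquad p(*,t)=\beta,\qquad p(*,*)=1+\beta\qquad(s\in\TT',\ t\in\TT).$$
From every point of $\TT'\times\TT$ there is a coupling $(s_i,t_i)_{i\in\N}$ of the walks with kernels
$\Pi'$ and $\Pi$ such that $p(s_i,t_i)$, stopped at the first of the two exit times, is a submartingale.
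\end{lemma}

\begin{proof}
Let $\M=\{f\in C_0(\TT):0\leq f\leq1\}\cup\{*\}$. We use the uniform distance between functions and place
$*$ at distance $1$ from all of them. Let $X$ be the Lipschitz-free space over $\M$ with base point $0$
(see \cite{weaver}). This is the closed span of the evaluations $\delta_f$, $f\in\M$, in the dual of the
space of Lipschitz functions on $\M$ which vanish at $0$. It is separable, $f\mapsto\delta_f$ is an
isometry, and $\delta_0=0$. If $F,F'$ are continuous maps from compact metric probability spaces
$(\Omega,\mu)$, $(\Omega',\mu')$ into $\M$, the Kantorovich--Rubinstein theorem gives
\begin{equation}\label{KR}
\Big\|\int\delta_F\,\mathrm d\mu-\int\delta_{F'}\,\mathrm d\mu'\Big\|
=\min_\gamma\int\dist\big(F(\omega),F'(\omega')\big)\,\mathrm d\gamma(\omega,\omega'),
\end{equation}
where $\gamma$ has marginals $\mu$ and $\mu'$.

With $d$ from Lemma~\ref{metric}, put $q_t=1-d(t,\cdot)\in\M$ for $t\in\TT$, and $q_*=*$. Then
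$\dist(q_s,q_t)=d(s,t)$ and $\dist(q_t,0)=1$. Define
$$y(t)=\int\delta_{q_s}\,\Pi_t(\mathrm ds).$$
We have $y(0)=\delta_*$, and \eqref{KR} gives $\|y(t)\|=1$ and $\|y(s)-y(t)\|=d(s,t)$. Thus $p_0=0$ and
$p_{y(t)}=q_t$.

For $L>0$ let $\varphi_L(f)=\sup_{s\geq L}f(s)$ and $\varphi_L(*)=0$. This function defines an element of
the unit ball of $X^*$. As $L\to+\infty$, we have $\langle\varphi_L,x\rangle\to0$ for $x=\delta_f$, hence
for all $x\in X$. On the other hand, for fixed $L$,
$$\langle\varphi_L,y(t)\rangle\geq\Pi_t([L,+\infty))\to1\qquad\text{as }t\to+\infty.$$
This proves (i). It also shows that $\liminf_t\|x-y(t)\|\geq1$, that is, $p_x\in\M$, for every $x\in X$.
We can therefore define
$$Tx=\delta_{p_x}.$$
Then $\|Tx-Tx'\|=\|p_x-p_{x'}\|_\infty\leq\|x-x'\|$, $T0=0$, and (ii) holds. Since $Ty(t)=\delta_{q_t}$,
formula \eqref{rep} shows that $y$ is an orbit.

For (iii), put $F(s)=p_{z(s)}$ and $F(*)=*$. By \eqref{rep},
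$$z(s)=\int\delta_F\,\mathrm d\Pi'_s+\Pi'_s(\{*\})\,\big(z(0)-y(0)\big).$$
For all $s'\in\TT'\cup\{*\}$ and $t'\in\TT\cup\{*\}$ we have
$$\dist\big(F(s'),q_{t'}\big)-\beta\,\mathbf 1_{\{s'=*\}}\geq1-p(s',t').$$
If $s',t'\neq*$, this follows by evaluating both functions at $t'$, and otherwise it is an equality. By
\eqref{KR} and $p\geq0$, we get $p(s,t)\leq\max_\gamma\int p\,\mathrm d\gamma$ for all
$(s,t)\in\TT'\times\TT$, where $\gamma$ has marginals $\Pi'_s$ and $\Pi_t$. As $p$ is bounded and
continuous, a maximizer can be chosen measurably in $(s,t)$ \cite[Corollary 5.22]{villani}. We use these
maximizers as transition probabilities. A walk which reaches $*$ is placed at an independent copy of
$-\xi$, and from then on the walks move independently. This is the required coupling.
\end{proof}

Let $\err_n$ be the supremum of $\|x_n-u(\tau_n)\|$ over all Banach spaces $X$, all nonexpansive
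$T:X\to X$ and all $x_0$ with $\dist(x_0,\fix T)\leq1$. It depends only on $\lambda_0,\dots,\lambda_{n-1}$.
We come to the first main result.

\begin{theorem}\label{main1}
There is an absolute constant $c>0$ such that, for all step sizes and all $n\in\N$,
\begin{equation}\label{two}
\min\{3/8,\ c\,\Gamma_n-\bl_n\}\leq\err_n\leq\min\{2,\ 3\Gamma_n\}.
\end{equation}
If $\lambda_k=\lambda\in(0,1]$ for all $k$ and $t=n\lambda\geq1$, then
$$\err_n\asymp\min\{1,\ \lambda\log(1+t)\}.$$
\end{theorem}

\begin{proof}
The upper bound in \eqref{two} is Corollary~\ref{upper}. For the lower bound, apply Lemma~\ref{operator}
with $(\TT,\Pi)$ the continuous scheme, $x_0=y(0)$ and $z(\tau_k)=x_k$. Then $u=y$, $\beta=0$ and
$\dist(x_0,\fix T)\leq1$. For the coupling from $(\tau_n,\tau_n)$, optional stopping gives
$$1-\|x_n-u(\tau_n)\|\leq p(\tau_n,\tau_n)\leq\PP(N=N'),$$
and Theorem~\ref{coupling}(i) applies.

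To absorb the term $\bl_n$ we use a plane rotation. Let $X=\mathbb C$, $x_0=1$ and $Tx=\omega x$, where
$|\omega|=1$ and $|\omega-1|^2=\kappa:=1/(2+\tau_n)$. Then $|u(\tau_n)|=e^{-\kappa\tau_n/2}\geq e^{-1/2}$
and, since $\kappa\leq1/2$,
$$\log|x_n|^2=\sum_{k<n}\log\big(1-\kappa\lambda_k(1-\lambda_k)\big)
\geq-\kappa\sum_{k<n}\frac{\lambda_k(1-\lambda_k)}{1-\lambda_k/2}
\geq-\kappa\tau_n+\frac\kappa2\sum_{k<n}\lambda_k^2.$$
Consequently
\begin{equation}\label{rot}
\err_n\geq|x_n|-|u(\tau_n)|\geq\frac1{7(2+\tau_n)}\sum_{k<n}\lambda_k^2.
\end{equation}
For a constant step size and $t\geq1$ this gives $\bl_n=\lambda\leq21\err_n$, so \eqref{two} implies
$\err_n\asymp\min\{1,\Gamma_n\}$. Finally, $\Gamma_n\asymp\lambda\log(1+t)$ by \eqref{gamma}.
\end{proof}

On a prescribed time interval the logarithm can be removed by letting the step sizes grow linearly.

\begin{corollary}
Let $1\leq t\leq n/2$. The infimum of $\err_n$ over all step sizes with $\tau_n=t$ has the exact order
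$t/n$, and this order is attained for $\tau_k=t(k/n)^2$, $0\leq k\leq n$.
\end{corollary}

\begin{proof}
The lower bound follows from \eqref{rot} and $\sum_{k<n}\lambda_k^2\geq t^2/n$. For the given mesh,
$\lambda_k\leq2\sqrt{t\tau_{k+1}}/n\leq1$. The $j$-th term of $\Gamma_n$ is therefore at most
$C2^{j/2}\sqrt t/n$, and it vanishes for $2^j>t$. Hence $\Gamma_n\leq Ct/n$.
\end{proof}

\begin{remark}
The logarithm is a nonlinear effect. If $T$ is affine, then $u(\tau_n)$ and $x_n$ are averages of the
points $T^ix_0$ with respect to a Poisson law and to the law of a sum of independent Bernoulli variables.
By \cite{bh}, the total variation distance of these laws is at most $\tau_n^{-1}\sum_{k<n}\lambda_k^2$. So
in this case $\|x_n-u(\tau_n)\|\leq2d_0\bl_n$ at all times.
\end{remark}

\begin{remark}
Theorem~\ref{main1} remains true if $X=\ell^\infty$ is the only space admitted in the definition of
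$\err_n$. Indeed, the spaces used for the lower bounds are separable, so they embed linearly and
isometrically in $\ell^\infty$, and a nonexpansive map extends to $\ell^\infty$ coordinate by coordinate.
We make no claim of sharpness within smaller classes of spaces, such as the uniformly convex ones.
\end{remark}

\section{Asymptotic equivalence of the trajectories and the iterates}\label{s5}

We turn to the second main result. In its statement, $T$ ranges over all nonexpansive operators with
$\fix T\neq\emptyset$ on all Banach spaces. In each of (iii) and (iv), convergence may be understood
either in the strong or in the weak sense. Statement (ii) says that the iterates form an almost-orbit of
the flow in the sense of \cite{mk}.

\begin{theorem}\label{main2}
Let $\lambda_k\in(0,1]$ and $\sum_k\lambda_k=+\infty$. The following statements are equivalent:

(i) $\displaystyle\Gamma_\infty=\sum_{j\geq0}\Big(2^{-j}\sum_{k\in I_j}\lambda_k^3\Big)^{1/2}<+\infty$;

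(ii) for every $T$ and every $x_0$,
$\displaystyle\lim_{m\to+\infty}\ \sup_{n\geq m}\|x_n-\Phi_{\tau_n-\tau_m}x_m\|=0$;

(iii) for every $T$, if the trajectory of \eqref{flow} converges for all $x_0$, then the sequence
\eqref{km} converges for all $x_0$;

(iv) for every $T$, if the sequence \eqref{km} converges for all $x_0$, then the trajectory of
\eqref{flow} converges for all $x_0$.

\noindent If (i) fails, then for either of the two dynamics there is an operator for which all its orbits
converge strongly to $0$, while the other dynamics has an orbit which does not converge weakly.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). By the Cauchy--Schwarz inequality,
$\sum_{k\in I_j}\lambda_k^2\leq\sqrt3\,2^jh_j=o(2^j)$. Hence $\sum_{k<n}\lambda_k(1-\lambda_k)\sim\tau_n$,
and \eqref{res} gives $\|Tx_n-x_n\|\leq2d_0/\sqrt{\tau_n}$ for large $n$. Let $m\in I_l$ be large. Restart
the flow from $x_m$ and from each $x_{n_j}$ with $m<n_j<n$. Theorem~\ref{cubic} and the nonexpansiveness
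of the flow yield
$$\sup_{n\geq m}\|x_n-\Phi_{\tau_n-\tau_m}x_m\|\leq3d_0\sum_{j\geq l}h_j,$$
which tends to $0$ as $m\to+\infty$.

(ii)$\Rightarrow$(iii). We recall the standard argument (see \cite{passty,ap}). Let $\varepsilon_m$ be the
supremum in (ii), and let $z_m$ be the limit of $\Phi_tx_m$ as $t\to+\infty$. The norm is weakly lower
semicontinuous, so $\|z_m-z_{m'}\|\leq\varepsilon_m+\varepsilon_{m'}$. Thus $z_m$ converges strongly to
some $z$. In the decomposition
$$x_n-z=(x_n-\Phi_{\tau_n-\tau_m}x_m)+(\Phi_{\tau_n-\tau_m}x_m-z_m)+(z_m-z),$$
the outer terms are small in norm for large $m$, uniformly in $n\geq m$. The middle term tends to $0$ as
$n\to+\infty$ in the topology under consideration. Hence $x_n\to z$ in that topology.

(i)$\Rightarrow$(iv). Applying \eqref{tele} to the trajectory $u(t+\cdot)$, we obtain
$$\sup_n\|K_{0,n}u(t)-u(t+\tau_n)\|\leq\varepsilon(t):=\sqrt{5/3}\,\sum_{j\geq0}
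\|\dot u(t+\tau_{n_j})\|\,2^{j/2}h_j.$$
By \eqref{res} and dominated convergence, $\varepsilon(t)\to0$ as $t\to+\infty$. For
$t+\tau_n\leq s<t+\tau_{n+1}$ it follows that $\|u(s)-K_{0,n}u(t)\|\leq\varepsilon(t)+\|\dot u(t)\|$. Since
$K_{0,n}u(t)$ converges as $n\to+\infty$ for each $t$, the preceding argument shows that $u$ converges.

It remains to prove the last assertion, which shows that each of (iii) and (iv) implies (i). Suppose that
$\Gamma_\infty=+\infty$. Take either scheme as $(\TT,\Pi)$, and let $T$ and $y$ be given by
Lemma~\ref{operator}. The orbit $y$ does not converge weakly. Let $z$ be an arbitrary orbit of the other
scheme, with $\beta$ and $p$ as in Lemma~\ref{operator}(iii).

Given $\varepsilon>0$, choose $L>0$ with $(1+\beta)e^{-L}\leq\varepsilon$. The set
$\{p_{z(s)}:s\in\TT',\ s\leq L\}$ is compact in $C_0(\TT)$. Hence there is $L'\geq L$ such that
$p(s,t)\leq\varepsilon$ whenever $0\leq s\leq L$ and $t>L'$. Start the coupling of
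Lemma~\ref{operator}(iii) from a point $(s,t)$ with $s>L$, and stop it at the first index $\rho$ for which
$s_\rho\leq L$ or $t_\rho<0$. There are three possibilities.

(a) $s_\rho<0$. Then the first walk has avoided $[0,L]$, which for both schemes has probability at most
$e^{-L}$, and $p(s_\rho,t_\rho)\leq1+\beta$.

(b) $s_\rho\geq0$ and $t_\rho\notin[0,L']$. Then $p(s_\rho,t_\rho)\leq\varepsilon$.

(c) $s_\rho,t_\rho\in[0,L']$. Then $\E[\,|N-N'|\mid\F_\rho]\leq2L'$, so by Markov's inequality this case
has probability at most $2\PP(|N-N'|\leq4L')$.

Optional stopping gives
$$p(s,t)\leq2\varepsilon+2\PP(|N-N'|\leq4L').$$
By Theorem~\ref{coupling}(ii), the last term tends to $0$ as $s\to+\infty$, uniformly in $t$. Therefore
$\|Tz(s)\|=\sup_{t\in\TT}p(s,t)\to0$. Since $\Pi'_s((-\infty,r])\to0$ for every fixed $r$, formula
\eqref{rep} shows that $z(s)\to0$ strongly.
\end{proof}

For monotone step sizes the criterion takes a simple form.

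\begin{corollary}
If $(\lambda_k)_{k\in\N}$ is nonincreasing, then the statements (i)--(iv) of Theorem~\ref{main2} are
equivalent to
$$\sum_{k\geq0}\frac{\lambda_k}{k+1}<+\infty.$$
\end{corollary}

\begin{proof}
We have $\lambda_{n_{j+1}}/\sqrt2\leq h_j\leq\sqrt3\,\lambda_{n_j}$, so (i) means that
$\sum_j\lambda_{n_j}<+\infty$. Let $j\geq1$. Then $n_j\geq2^j$. If $\lambda_{4^j}>2^{-j}$, then
$\tau_{4^j}>2^j$ and thus $n_j\leq4^j$. In all cases,
$$\lambda_{4^j}-2^{-j}\leq\lambda_{n_j}\leq\lambda_{2^j}.$$
By Cauchy's condensation test, the series $\sum_j\lambda_{2^j}$, $\sum_j\lambda_{4^j}$ and
$\sum_k\lambda_k/(k+1)$ converge or diverge together.
\end{proof}

\begin{remark}
Among the step sizes $\lambda_k=(k+1)^{-a}$, square summability covers $1/2<a\leq1$, while
Theorem~\ref{main2} covers $0<a\leq1$. For $\lambda_k=(\log(k+3))^{-a}$, $a>0$, the equivalence holds
exactly when $a>1$. In particular, $\lambda_k\to0$ is not sufficient.
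\end{remark}

\begin{remark}
The operator which Lemma~\ref{operator} associates with the continuous scheme does not depend on the step
sizes. For this one operator, the system \eqref{sys} has a trajectory without a weak limit whenever
$\lambda(\cdot)$ takes values in $[0,1]$ and $\int_0^{+\infty}\lambda(t)\,dt=+\infty$. Yet the algorithm
\eqref{km} converges strongly from every starting point if and only if $\Gamma_\infty=+\infty$, and so in
particular for every constant step size in $(0,1]$, however small.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ap} F. \'Alvarez, J. Peypouquet, \emph{Asymptotic almost-equivalence of Lipschitz evolution
systems in Banach spaces}, Nonlinear Anal. 73 (2010), 3018--3033.

\bibitem{az} S.N. Armstrong, O. Zeitouni, \emph{Local asymptotics for controlled martingales}, Ann. Appl.
Probab. 26 (2016), 1467--1494.

\bibitem{bb} J.-B. Baillon, R.E. Bruck, \emph{The rate of asymptotic regularity is $O(1/\sqrt n)$}, in:
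Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, 1996, 51--81.

\bibitem{bh} A.D. Barbour, P. Hall, \emph{On the rate of Poisson convergence}, Math. Proc. Cambridge
Philos. Soc. 95 (1984), 473--480.

\bibitem{bc} R.I. Bo\c{t}, E.R. Csetnek, \emph{A dynamical system associated with the fixed points set of
a nonexpansive operator}, J. Dynam. Differential Equations 29 (2017), 155--168; arXiv:1411.4442.

\bibitem{brco} M. Bravo, R. Cominetti, \emph{Sharp convergence rates for averaged nonexpansive maps},
Israel J. Math. 227 (2018), 163--188; arXiv:1606.05300.

\bibitem{bcp} M. Bravo, R. Cominetti, M. Pavez-Sign\'e, \emph{Rates of convergence for inexact
Krasnosel'skii--Mann iterations in Banach spaces}, Math. Program. 175 (2019), 241--262; results numbered
as in arXiv:1705.09340.

\bibitem{brezis} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans
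les espaces de Hilbert}, North-Holland, 1973.

\bibitem{csv} R. Cominetti, J.A. Soto, J. Vaisman, \emph{On the rate of convergence of
Krasnosel'ski\u{\i}--Mann iterations and their connection with sums of Bernoullis}, Israel J. Math. 199
(2014), 757--772; arXiv:1206.4195.

\bibitem{cp} A. Contreras, J. Peypouquet, \emph{Asymptotic equivalence of evolution equations governed by
cocoercive operators and their forward discretizations}, J. Optim. Theory Appl. 182 (2019), 30--48.

\bibitem{gpz} O. Gurel-Gurevich, Y. Peres, O. Zeitouni, \emph{Localization for controlled random walks and
martingales}, Electron. Commun. Probab. 19 (2014).

\bibitem{kobayashi} Y. Kobayashi, \emph{Difference approximation of Cauchy problems for quasi-dissipative
operators and generation of nonlinear semigroups}, J. Math. Soc. Japan 27 (1975), 640--665.

\bibitem{mk} I. Miyadera, K. Kobayasi, \emph{On the asymptotic behaviour of almost-orbits of nonlinear
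contraction semigroups in Banach spaces}, Nonlinear Anal. 6 (1982), 349--365.

\bibitem{passty} G.B. Passty, \emph{Preservation of the asymptotic behavior of a nonlinear contraction
semigroup by backward differencing}, Houston J. Math. 7 (1981), 103--110.

\bibitem{ps} J. Peypouquet, S. Sorin, \emph{Evolution equations for maximal monotone operators: asymptotic
analysis in continuous and discrete time}, J. Convex Anal. 17 (2010), 1113--1163; arXiv:0905.1270.

\bibitem{vigeral} G. Vigeral, \emph{Evolution equations in discrete and continuous time for nonexpansive
operators in Banach spaces}, ESAIM Control Optim. Calc. Var. 16 (2010), 809--832; results numbered as in
arXiv:0904.2342.

\bibitem{villani} C. Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{weaver} N. Weaver, \emph{Lipschitz Algebras}, second edition, World Scientific, 2018.

\end{thebibliography}

\end{document}
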